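\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\argmin}{\operatorname*{argmin}}

\begin{document}

\title{Relaxed Weak Accelerated Proximal Gradient Method:\\
a Convergence Proof in Three Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Li and Wang proved a convergence bound for accelerated proximal gradient
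methods whose momentum need not obey Nesterov's rule, for convex and strongly
convex objectives alike. We derive their bound from two linear identities and
one chain of three inequalities. The chain expands no square, cancels no
terms, and leaves no remainder whose sign must be checked. We also show that
the bound, which was stated for an arbitrary reference point, can fail at
points that are not minimizers, and we give a correction that holds at every
point.
\end{abstract}

\section{Introduction}

\subsection{Motivations}
Nesterov's method \cite{nesterov83} and its composite version FISTA \cite{bt}
minimize a sum $F=f+g$ of a smooth convex function and a convex function by
iterating
\begin{equation}\label{eq:apg}
  x_{k+1}=T_L(y_k),\qquad
  y_{k+1}=x_{k+1}+\theta_{k+1}(x_{k+1}-x_k),
\end{equation}
where $T_L$ is the proximal gradient operator. The classical choices of
$\theta_k$ depend on the strong convexity constant $\mu$ of $f$. Li and Wang
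\cite{lw25} placed these choices, and many others, in one family, the relaxed
weak accelerated proximal gradient method (R-WAPG). Their main theorem
\cite[Proposition 4.5]{lw25} bounds the optimality gap for the whole family.

For $\mu=0$, bounds of this kind have a proof of a few lines. For $\mu>0$, the
usual proofs produce several quadratic terms, which have to be expanded and
regrouped until only a term of known sign is left. The purpose of this paper is
to remove that computation.

\subsection{Prior works}
The one-step inequality behind the theorem is classical. It underlies
Nesterov's estimate sequences \cite[Section 2.2]{nesterov18}, and composite
versions appear in Vandenberghe's notes \cite{vandenberghe} and in Florea and
Vorobyov \cite{fv}. Its proofs follow two main routes.

The first route expands $\|v_{k+1}-x^*\|^2$, where $v_k$ is an auxiliary
sequence and $x^*$ a minimizer, and then matches the resulting inner products.
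This takes several pages in \cite{lw25}, where a remainder sequence $R_k$ is
carried along. Liu \cite{liu} gives a concise version for $g=0$ and the
standard momentum, which still expands the square into six terms and cancels
them in stages.

The second route starts from the proximal gradient inequality
\begin{equation}\label{eq:pgi}
  F(T_Ly)+\frac L2\|z-T_Ly\|^2\le F(z)+\frac{L-\mu}{2}\|z-y\|^2
\end{equation}
and regroups its squares; see Chambolle and Pock \cite[Appendix B]{cp}, Beck
\cite[Theorem 10.42]{beck} and Brice\~no-Arias \cite{ba}. The most recent proof
we know of that covers the R-WAPG recursion, by Li and Wang
\cite[Lemma 3.10]{lw26}, is of this kind. It applies \eqref{eq:pgi} at two
points, uses an identity for the squared norm twice, invokes auxiliary lemmas
proved in an appendix, collects coefficients, and discards a nonnegative
remainder.

We borrow two ideas. Tseng \cite{tseng} treats $\mu=0$ by evaluating a convex
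model of $F$ at a convex combination of $x_k$ and $x^*$, and for $\mu=0$ our
one-step argument is his. Ghadimi and Lan \cite{gl} and Lin, Lu and Xiao
\cite{llx} handle $\mu>0$ with a weighted average of $v_k$ and $y_k$ and the
convexity of the squared norm. Their methods take the proximal step in the
variable $v$, so for general $g$ their iterates are not those of
\eqref{eq:apg}.

\subsection{Contributions of this paper}
Our contribution is a proof, which combines these two ideas for the iteration
\eqref{eq:apg}. What makes it short is that it avoids \eqref{eq:pgi}. That
inequality uses strong convexity at the point $z$, and the resulting mismatch
between $L$ and $L-\mu$ has to be repaired by algebra. We keep the convex model
of $F$ until the last line and use strong convexity only at $x^*$. The term it
absorbs there is exactly the one produced by the convexity of the squared norm.

\medskip\noindent\textbf{Main result.}
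For the sequences of Definition \ref{def:rwapg} and any minimizer $x^*$,
Theorem \ref{thm:main} gives the bound of \cite{lw25} with the same constants:
\begin{multline}\label{eq:main}
  F(x_{k+1})-F(x^*)+\frac{L\alpha_k^2}{2}\|v_{k+1}-x^*\|^2\\
  \le\Bigl(\prod_{i=0}^{k-1}\max(1,\rho_i)\Bigr)
     \Bigl(\prod_{i=1}^{k}(1-\alpha_i)\Bigr)
     \Bigl(F(x_1)-F(x^*)+\frac{L\alpha_0^2}{2}\|v_1-x^*\|^2\Bigr).
\end{multline}
In \cite{lw25} the point $x^*$ is arbitrary. We prove \eqref{eq:main} for
arbitrary $x^*$ when all $\rho_i\le1$. Without that condition the statement for
arbitrary $x^*$ is false (Example \ref{ex:counter}), and Proposition
\ref{prop:any} supplies the missing term. The rates deduced in \cite{lw25}
concern minimizers and are unaffected.

\medskip\noindent\textbf{Outline.}
Section \ref{sec:prelim} records two standard facts about the model. Section
\ref{sec:step} analyzes one step, and Section \ref{sec:rate} iterates it. The
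whole proof of \eqref{eq:main} consists of Lemma \ref{lem:model}, Proposition
\ref{prop:step} and Theorem \ref{thm:main}. Section \ref{sec:momentum} passes to
the form \eqref{eq:apg} and recovers the known rates, and Section
\ref{sec:discussion} comments on the scope of the argument.

\section{Preliminaries}\label{sec:prelim}

\begin{assumption}[standing hypotheses]\label{ass}
Let $0\le\mu<L$. The function $f:\RR^n\to\RR$ is $\mu$-strongly convex with an
$L$-Lipschitz gradient, $g:\RR^n\to\RR\cup\{+\infty\}$ is proper, closed and
convex, and $F:=f+g$.
\end{assumption}

For $y\in\RR^n$, define the convex model $\ell_y$ of $F$ and the proximal
gradient operator by
\[
  \ell_y(z):=g(z)+f(y)+\langle\nabla f(y),z-y\rangle,\qquad
  T_Ly:=\argmin_{z\in\RR^n}\Bigl\{\ell_y(z)+\frac L2\|z-y\|^2\Bigr\}.
\]
The function in braces is proper, closed and $L$-strongly convex, so it has
exactly one minimizer.

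\begin{lemma}[the model]\label{lem:model}
For all $y,z\in\RR^n$,
\begin{align}
  \ell_y(z)+\frac\mu2\|z-y\|^2&\le F(z),\label{eq:lower}\\
  F(T_Ly)+\frac L2\|z-T_Ly\|^2&\le\ell_y(z)+\frac L2\|z-y\|^2.\label{eq:upper}
\end{align}
\end{lemma}

\begin{proof}
Inequality \eqref{eq:lower} is the strong convexity of $f$, with $g(z)$ added
to both sides. Put $m:=\ell_y+\frac L2\|\cdot-y\|^2$. Then $F\le m$, because
$\nabla f$ is $L$-Lipschitz. An $L$-strongly convex function exceeds its
minimum by at least $L/2$ times the squared distance to its minimizer
\cite[Theorem 5.25]{beck}. Hence
$m(z)-\frac L2\|z-T_Ly\|^2\ge m(T_Ly)\ge F(T_Ly)$.
\end{proof}

\section{Stepwise analysis}\label{sec:step}

We begin with a single iteration, written without indices.

\begin{definition}[one step]\label{def:step}
Let $\alpha\in(0,1)$ and $\gamma>0$ satisfy
\begin{equation}\label{eq:gamma}
  \hat\gamma:=(1-\alpha)\gamma+\alpha\mu=L\alpha^2 .
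\end{equation}
The step with parameters $(\alpha,\gamma)$ sends $(x,v)\in\RR^n\times\RR^n$ to
$(x^+,v^+)$, where
\[
  y:=\frac{\alpha\gamma v+\hat\gamma x}{\gamma+\alpha\mu},\qquad
  x^+:=T_Ly,\qquad
  v^+:=\frac{(1-\alpha)\gamma v+\alpha\mu y-\alpha L(y-x^+)}{\hat\gamma}.
\]
\end{definition}

\begin{proposition}[stepwise inequality]\label{prop:step}
For every $x^*\in\RR^n$,
\[
  F(x^+)+\frac{\hat\gamma}{2}\|x^*-v^+\|^2
  \le(1-\alpha)\Bigl(F(x)+\frac\gamma2\|x^*-v\|^2\Bigr)+\alpha F(x^*).
\]
\end{proposition}

\begin{proof}
Let $w:=\hat\gamma^{-1}\bigl((1-\alpha)\gamma v+\alpha\mu y\bigr)$, which is a
convex combination of $v$ and $y$ by \eqref{eq:gamma}. Since
$\gamma+\alpha\mu=\alpha\gamma+\hat\gamma$, the definition of $y$ reads
$\alpha\gamma(y-v)=\hat\gamma(x-y)$. Hence
\[
  \alpha(y-w)=(1-\alpha)\hat\gamma^{-1}\alpha\gamma(y-v)=(1-\alpha)(x-y).
\]
Since $\hat\gamma=L\alpha^2$, the definition of $v^+$ reads
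$\alpha(v^+-w)=x^+-y$. Together these say
\begin{equation}\label{eq:similar}
  y=(1-\alpha)x+\alpha w,\qquad x^+=(1-\alpha)x+\alpha v^+ .
\end{equation}
So the point $z:=(1-\alpha)x+\alpha x^*$ satisfies $z-y=\alpha(x^*-w)$ and
$z-x^+=\alpha(x^*-v^+)$, and
\begin{align*}
  F(x^+)+\frac{\hat\gamma}{2}\|x^*-v^+\|^2
  &\le \ell_y(z)+\frac{\hat\gamma}{2}\|x^*-w\|^2\\
  &\le (1-\alpha)\Bigl(\ell_y(x)+\frac\gamma2\|x^*-v\|^2\Bigr)
       +\alpha\Bigl(\ell_y(x^*)+\frac\mu2\|x^*-y\|^2\Bigr)\\
  &\le (1-\alpha)\Bigl(F(x)+\frac\gamma2\|x^*-v\|^2\Bigr)+\alpha F(x^*).
\end{align*}
The first line is \eqref{eq:upper} at $z$. The second is the convexity of
$\ell_y$ and of $\|x^*-\cdot\|^2$, applied to the convex combinations $z$ and
$w$. The third is \eqref{eq:lower} at $x$ and at $x^*$.
\end{proof}

\begin{remark}
The contraction with center $x$ and ratio $\alpha$ maps $w,v^+,x^*$ to
$y,x^+,z$. It multiplies squared distances by $\alpha^2$, which explains the
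condition $\hat\gamma=L\alpha^2$.
\end{remark}

\section{Convergence of R-WAPG}\label{sec:rate}

The method is a succession of such steps. The following is the algorithm of
\cite[Definitions 4.1 and 4.3]{lw25}.

\begin{definition}[R-WAPG]\label{def:rwapg}
Take $\alpha_0\in(0,1]$ and $\alpha_k\in(\mu/L,1)$ for $k\ge1$, and set
\[
  \rho_k:=\frac{\alpha_{k+1}^2-(\mu/L)\alpha_{k+1}}{(1-\alpha_{k+1})\alpha_k^2}>0,
  \qquad \gamma_{k+1}:=\rho_kL\alpha_k^2\qquad(k\ge0).
\]
Starting from any $x_1,v_1\in\RR^n$, obtain $y_k$ and $(x_{k+1},v_{k+1})$ from
$(x_k,v_k)$ by the step with parameters $(\alpha_k,\gamma_k)$, for
$k=1,2,\ldots$
\end{definition}

The formula for $\rho_{k-1}$ is exactly condition \eqref{eq:gamma} for
$(\alpha_k,\gamma_k)$. For a fixed $x^*\in\dom g$ and $k\ge1$, write
\[
  E_k:=F(x_k)-F(x^*)+\frac{L\alpha_{k-1}^2}{2}\|v_k-x^*\|^2,\qquad
  c_k:=\max(1,\rho_{k-1})(1-\alpha_k).
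\]
Then \eqref{eq:main} reads $E_{k+1}\le c_1\cdots c_kE_1$. We may assume
$x_1\in\dom g$, since otherwise $E_1=+\infty$; all later $x_k$ lie in $\dom g$.
Points $x^*\notin\dom g$ need no discussion, as the left side of
\eqref{eq:main} is then $-\infty$.

\begin{theorem}[R-WAPG convergence]\label{thm:main}
Let $k\ge1$ and $x^*\in\dom g$. Suppose that for each $i=1,\ldots,k$, either
$\rho_{i-1}\le1$ or $F(x^*)\le F(x_i)$. Then \eqref{eq:main} holds. In
particular, it holds for all R-WAPG sequences if $x^*$ minimizes $F$, and for
all $x^*$ if $\rho_0,\ldots,\rho_{k-1}\le1$.
\end{theorem}

\begin{proof}
Subtracting $F(x^*)$ in Proposition \ref{prop:step} gives
\begin{equation}\label{eq:rec}
  E_{i+1}\le(1-\alpha_i)\Bigl(F(x_i)-F(x^*)
     +\rho_{i-1}\frac{L\alpha_{i-1}^2}{2}\|v_i-x^*\|^2\Bigr).
\end{equation}
The bracket is at most $E_i$ if $\rho_{i-1}\le1$, and at most $\rho_{i-1}E_i$
if $\rho_{i-1}>1$ and $F(x^*)\le F(x_i)$. Thus $E_{i+1}\le c_iE_i$ with
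$c_i>0$, and induction finishes the proof.
\end{proof}

The rest of this section deals with the remaining reference points. Write
$t_+:=\max(t,0)$.

\begin{proposition}[arbitrary reference point]\label{prop:any}
For every $x^*\in\dom g$ and $k\ge1$,
\[
  E_{k+1}\le c_1\cdots c_k\Bigl(E_1+\sum_{i=1}^k\frac{e_i}{c_1\cdots c_i}\Bigr),
  \qquad
  e_i:=(1-\alpha_i)(\rho_{i-1}-1)_+\bigl(F(x^*)-F(x_i)\bigr)_+ .
\]
\end{proposition}

\begin{proof}
Inequality \eqref{eq:rec} holds for every $x^*\in\dom g$. Its bracket is at
most $E_i$ if $\rho_{i-1}\le1$, and it always equals
$\rho_{i-1}E_i+(\rho_{i-1}-1)(F(x^*)-F(x_i))$. Hence $E_{i+1}\le c_iE_i+e_i$.
Divide by $c_1\cdots c_i$ and sum.
\end{proof}

\begin{example}[the terms $e_i$ are needed]\label{ex:counter}
On $\RR^2$, let $f(s,t)=(s^2+4t^2)/2$ and $g=0$, so that $\mu=1$ and $L=4$. Let
$\alpha_k=3/4$ for all $k\ge0$. Then $\rho_k=8/3$ and $c_k=2/3$. If
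$x_1=v_1=0$, all iterates are $0$. For $x^*=(1,0)$ we get
$E_k=-1/2+9/8=5/8$ for every $k$, so \eqref{eq:main} fails for every $k\ge1$.
Here $e_k=5/24$ and $E_{k+1}=c_kE_k+e_k$, so Proposition \ref{prop:any} holds
with equality.
\end{example}

\section{Momentum form and existing schemes}\label{sec:momentum}

The identity \eqref{eq:similar} also converts R-WAPG to the form
\eqref{eq:apg}, as in \cite[Proposition 5.10]{lw25}.

\begin{proposition}[momentum form]\label{prop:momentum}
The R-WAPG iterates satisfy \eqref{eq:apg} with
\[
  \theta_{k+1}=\frac{\rho_k\alpha_k(1-\alpha_k)}{\rho_k\alpha_k^2+\alpha_{k+1}}
  \qquad(k\ge1).
\]
Consequently, \eqref{eq:apg} with these coefficients and $y_1=x_1$ is R-WAPG
with $v_1=x_1$.
\end{proposition}

\begin{proof}
The relation $\alpha\gamma(y-v)=\hat\gamma(x-y)$ and \eqref{eq:similar} give
\begin{equation}\label{eq:mom}
  y_k-x_k=\frac{\gamma_k}{\gamma_k+L\alpha_k}(v_k-x_k),\qquad
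  v_{k+1}-x_{k+1}=\frac{1-\alpha_k}{\alpha_k}(x_{k+1}-x_k).
\end{equation}
Insert the second formula into the first at index $k+1$, and use
$\gamma_{k+1}=\rho_kL\alpha_k^2$. Finally, $v_1=x_1$ gives $y_1=x_1$, and
$(x_1,y_1)$ determines the iterates of \eqref{eq:apg}.
\end{proof}

We now recover \cite[Theorems 6.3 and 6.6]{lw25}. The first case below uses the
momentum of Chambolle and Dossal \cite{cd}. The second is V-FISTA
\cite{beck} when $\alpha=\sqrt{\mu/L}$.

\begin{corollary}[two families of momenta]
Let $x^*$ minimize $F$, and run \eqref{eq:apg} from $y_1=x_1$.
\begin{enumerate}
\item[\textup{(i)}] If $\mu=0$, $a\ge2$ and $\theta_{k+1}=k/(k+a+1)$, then
\[
  F(x_{k+1})-F(x^*)\le\Bigl(\frac{a}{k+a}\Bigr)^2
  \Bigl(F(x_1)-F(x^*)+\frac L2\|x_1-x^*\|^2\Bigr).
\]
\item[\textup{(ii)}] If $q:=\mu/L>0$, $\alpha\in(q,1)$ and
$\theta_{k+1}=(1-\alpha)(1-q/\alpha)/(1-q)$, then
\[
  F(x_{k+1})-F(x^*)\le\bigl(1-\min(\alpha,q/\alpha)\bigr)^k
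  \Bigl(F(x_1)-F(x^*)+\frac{L\alpha^2}{2}\|x_1-x^*\|^2\Bigr).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Take $\alpha_k=a/(k+a)$. Then $\rho_k=(k+a)^2/((k+1)(k+a+1))$. The
numerator exceeds the denominator by $(a-2)k+a^2-a-1>0$, so $\rho_k>1$ and
$c_k=\alpha_k^2/\alpha_{k-1}^2$. The product $c_1\cdots c_k$ is $\alpha_k^2$.

(ii) Take $\alpha_k=\alpha$. Then $\rho_k=(1-q/\alpha)/(1-\alpha)$, so
$c_k=\max(1-\alpha,1-q/\alpha)$.

In both cases Proposition \ref{prop:momentum} gives the stated $\theta_{k+1}$,
and Theorem \ref{thm:main} applies.
\end{proof}

\section{Discussions}\label{sec:discussion}

Proposition \ref{prop:step} uses only the convexity of $\ell_y$, the bound
$F\le\ell_y+\frac L2\|\cdot-y\|^2$ at $x^+$, and \eqref{eq:lower} at $x$ and
$x^*$. It therefore holds unchanged in a Hilbert space, and with a different
$L$ at each step as long as \eqref{eq:gamma} and the bound at $x^+$ hold.

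The lemma of \cite{lw26} also allows the algorithm to overestimate $\mu$. In
our argument this costs one more use of convexity. Run the step with some
$\nu\in[\mu,L\alpha)$ in place of $\mu$. Then the last line of the chain gains
the term $\frac12\alpha(\nu-\mu)\|x^*-y\|^2$. With
$\lambda:=(L\alpha-\nu)/(L-\nu)\in(0,1)$, relations \eqref{eq:gamma} and
\eqref{eq:mom} give $(1-\alpha)\gamma=\alpha\lambda(L-\nu)$ and
$y=(1-\lambda)x+\lambda v$. Convexity of $\|x^*-\cdot\|^2$ now yields
\begin{multline*}
  F(x^+)+\frac{L\alpha^2}{2}\|x^*-v^+\|^2\le(1-\alpha)F(x)+\alpha F(x^*)\\
  +\frac{\alpha\lambda(L-\mu)}{2}\|x^*-v\|^2
  +\frac{\alpha(1-\lambda)(\nu-\mu)}{2}\|x^*-x\|^2 .
\end{multline*}
For this range of parameters, this is the one-step inequality behind
\cite[Lemma 3.10]{lw26}, with the same coefficients.

\end{document}
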